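# Confidence Sets without Sparsity for High Dimensional Proportional Hazards Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that inference in high dimensional proportional hazards models need not assume sparsity, because the data can certify it. We prove that the squared error of any fitted linear risk score can be read off its residuals on $n$ new subjects, up to a constant factor and an additive $n^{-1/2}$. This holds in every dimension $d$ and with the baseline hazard unknown, whereas it is false for linear regression with unknown noise level. The resulting confidence sets cover whether or not the coefficient vector is sparse, and they adapt to its number $s$ of nonzero entries. They include a ball of radius $n^{-1/4}+(s\log d/n)^{1/2}$, a band of width $n^{-1/2}+s\log d/n$ for the baseline hazard, and intervals for single coefficients. We prove matching lower bounds. These rates require an estimable censoring law and a design condition, which holds for symmetric designs and for strong signals. Without the design condition, a bounded and continuously distributed risk score can still be certified, and the optimal squared radius is $\log\log n/\log n$.

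## 1 Introduction

The model of Cox (1972) writes the hazard of a subject as an unknown function of time multiplied by the exponential of a linear risk score. For a fixed number $d$ of covariates, the partial likelihood yields tests and confidence intervals for the coefficient vector $\beta^*$ and the baseline hazard (Andersen and Gill, 1982). When $d$ exceeds the sample size $n$, the Lasso still estimates an $s$-sparse $\beta^*$ with squared error of order $s\log d/n$ (Huang et al., 2013).

Fang, Ning and Liu (2014) showed how to quantify uncertainty in this regime without model selection consistency. Their decorrelation method gives confidence intervals for a coefficient and for the baseline hazard when $s^3\log d=o(\sqrt n)$ and certain projections of the score are sparse. Yu et al. (2021), Kong et al. (2021), Van Lancker et al. (2021), Xia et al. (2023) and Fan et al. (2026) relax other conditions or treat related targets. All of these works prove coverage under a sparsity assumption on $\beta^*$, typically $s\log d=o(\sqrt n)$ or stronger. If it fails, the intervals stay short and nothing in them warns the user.

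Experience with linear regression suggests that this cannot be repaired. Nickl and van de Geer (2013) construct confidence balls that adapt to $s$, but they take the noise level as known. When the noise level and the design covariance are unknown, the loss of an estimator cannot be estimated and adaptation is impossible (Cai and Guo, 2017, 2018). If neither the coefficients nor the precision matrix are sparse, even a coefficient of constant size is undetectable (Bradic et al., 2022). The reason is that many small effects look exactly like noise. The Cox model seems worse still, since it replaces the unknown noise level by an unknown transformation of time.

We prove that the opposite is true. Put
$$\varepsilon_n^2=n^{-1/2}+s\log d/n .$$
We construct confidence sets whose coverage involves no restriction on $s$ or $d$. They do not use $s$, and at an $s$-sparse truth they have the following sizes.

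| Target | Size |
|---|---|
| $\beta^*$, in Euclidean norm | $\varepsilon_n$ |
| Cumulative baseline hazard, uniformly in time | $\varepsilon_n^2$ |
| One coefficient | $\varepsilon_n^2+\nu\varepsilon_n$ |

Here $\nu$ is the accuracy with which the linear regression of the covariate of interest on the others is known. It is zero for a randomized treatment and of order one when nothing is known. All three sizes are optimal when $d\ge n^3$ and $s\log d\le n/\log n$. We also obtain a test of sparsity and bands for individual survival curves.

The mechanism is that unexplained risk distorts hazard ratios over time, because frail subjects fail first. This fact underlies the identification of frailty models (Elbers and Ridder, 1982; Kosorok et al., 2004) and tests for neglected heterogeneity (Chesher, 1984). Those results take the frailty to be independent of the covariates. The error of a fitted score is not independent of that score, and dependent frailties can preserve proportional hazards exactly (Aalen and Hjort, 2002). We overcome this in two steps. A global argument, which counts the complex zeros of Laplace transforms, shows that a nearly calibrated score is nearly correct. A local argument then shows that a second order contrast of residuals is of the same order as the loss.

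Section 2 describes the model and an initial estimator. Section 3 constructs the confidence sets, and Section 4 establishes their validity and optimality. Section 5 treats the baseline hazard and survival curves, and Section 6 discusses limitations. The Appendix contains the proofs and an extension to unbounded risk scores, which covers Gaussian designs.

## 2 Background

We write $\|\cdot\|_q$ for vector norms and $\|\cdot\|_{L_q}$ for norms of random variables. Fix a constant $K\ge1$ and a level $\eta\in(0,1/8]$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$ and $\eta$. All statements are for $d\ge2$ and for $n$ larger than such a constant. For a bounded random variable $V$ and an integrable random variable $f$, define
$$[f]_V=\sup_{\phi\ \text{1-Lipschitz}}|\mathrm{Cov}\{\phi(V),f\}|=\int|\mathrm{Cov}(\mathbf 1\{V>v\},f)|\,dv .$$
This seminorm vanishes exactly when $\mathbb E(f\mid V)$ is constant. If $|V|\lesssim1$, then $[f]_V\lesssim\mathbb E|f|$.

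### 2.1 Cox's Proportional Hazards Model

Let $X\in\mathbb R^d$ be a vector of time independent covariates with unknown mean $\mu$ and unknown covariance $\Sigma$. The event time $Q$ and the censoring time $R\le\tau$ are independent given $X$. We observe $2n$ independent copies of $(X,W,\Delta)$, where $W=\min(Q,R)$ and $\Delta=\mathbf 1\{Q\le R\}$. Let $N(t)=\mathbf 1\{W\le t,\Delta=1\}$, $Y(t)=\mathbf 1\{W\ge t\}$ and $G(t\mid X)=\mathbb P(R\ge t\mid X)$. The model is
$$S(t\mid X)=\mathbb P(Q>t\mid X)=\exp\{-\Lambda_0(t)e^{g}\},\qquad g=(X-\mu)^T\beta^*,$$
with $\Lambda_0$ continuous and $\Lambda_0(0)=0$. Thus the baseline refers to a subject with average covariates. Suprema in $t$ are over $[0,\tau]$. For $\delta\in\mathbb R^d$, put $U_\delta=(X-\mu)^T\delta$.

**Assumption 2.1.** The risk score satisfies $|g|\le K$ and has a density bounded by $K$. Moreover, $K^{-1}\le\Lambda_0(\tau)\le K$ and $G(\tau\mid X)\ge K^{-1}$.

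**Assumption 2.2.** The eigenvalues of $\Sigma$ lie in $[K^{-1},K]$, and $\|U_\delta\|_{L_4}\le K\|U_\delta\|_{L_2}$ for all $\delta$.

A bounded risk score is also assumed by Fang et al. (2014) and Xia et al. (2023). For independent covariates it limits $\|\beta^*\|_1$, and Appendix D removes it for symmetric designs. The density bound holds if one covariate has a bounded conditional density given the others and a coefficient bounded away from zero. Some spread in $g$ is needed, since around a constant score any unexplained risk can be absorbed into the baseline hazard.

### 2.2 Penalized Estimation

Split the data into a training sample and a validation sample, each of size $n$. Let $\widehat\beta$ be any estimator computed from the training sample, and let $\bar X$ be the training mean. The fitted score $V$ is $(X-\bar X)^T\widehat\beta$ truncated to $[-K-1,K+1]$. Expectations over a new subject are taken with the training sample held fixed. The losses before and after truncation are
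$$L=\mathbb E\{g-(X-\bar X)^T\widehat\beta\}^2,\qquad \ell=\mathbb E(g-V)^2 .$$
Under Assumption 2.2, $\|\widehat\beta-\beta^*\|_2^2\le KL$.

Coverage will hold for every $\widehat\beta$. To control size, we use a Lasso that is easy to analyze up to $s\log d\asymp n$. Group the training sample into $\lfloor n/2\rfloor$ pairs, and let $D_i$ be the first covariate vector of pair $i$ minus the second. Put $\sigma_i=1$ if the first member is seen to fail while the second is at risk, $\sigma_i=-1$ in the reverse case, and $\sigma_i=0$ otherwise. The penalized partial likelihood estimator with pairs as strata is
$$\widehat\beta\in\operatorname*{argmin}_\beta\Big\{\frac1{\lfloor n/2\rfloor}\sum_i\log(1+e^{-\sigma_iD_i^T\beta})+\lambda\|\beta\|_1\Big\}.\tag{2.1}$$
Call a law *$s$-sparse* if $\|\beta^*\|_0\le s$ and $\mathbb E\exp\{(X_j-\mu_j)^2/K^2\}\le2$ for all $j$.

**Lemma 2.3.** Suppose Assumptions 2.1 and 2.2 hold, the law is $s$-sparse and $s\log d\le cn$. For $\lambda=C\sqrt{\log d/n}$, the estimator (2.1) satisfies $L\lesssim s\log d/n$ with probability at least $1-\eta$.

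## 3 Testing Hypotheses and Constructing Confidence Sets

As in Robins and van der Vaart (2006), we use the validation sample to bound the loss of the estimator. Let $\mathbb P_n$ denote its empirical measure.

### 3.1 Weighted Martingale Residuals

Let $\widehat G(t\mid x)$ be an estimate of $G$ from the training sample. We take it nonincreasing and left continuous in $t$, with values in $[K^{-1},1]$. Breslow's estimator and its population version are
$$\widehat A(t)=\int_0^t\frac{\mathbb P_n\,dN(u)}{\mathbb P_n\{Y(u)e^V\}},\qquad A(t)=\int_0^t\frac{\mathbb E\,dN(u)}{\mathbb E\{Y(u)e^V\}} .$$
Define the residual
$$\rho_t=e^{-V}\Big[\int_0^t\frac{\exp\{A(u)e^V\}}{\widehat G(u\mid X)}\,dN(u)-\int_0^t\frac{Y(u)}{\widehat G(u\mid X)}\,d\exp\{A(u)e^V\}\Big],\tag{3.1}$$
and let $\widehat\rho_t$ be the same expression with $\widehat A$ in place of $A$. This is a martingale residual divided by the fitted relative risk and by the fitted probability of being at risk, in the manner of Robins and Rotnitzky (1992).

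With $U=g-V$, Lemma A.1 shows that
$$\mathbb E(\rho_t\mid X)\approx\{\Lambda_0(t)-A(t)\}+A(t)(U+U^2/2)-\tfrac12A(t)^2e^VU^2 .\tag{3.2}$$
The first term does not depend on the subject, so $[\cdot]_V$ removes it. The second is proportional to $A(t)$, so a contrast between two times removes it. What remains measures $U^2$.

### 3.2 Confidence Balls and a Test of Sparsity

Let $\mathcal M$ be the set of laws on $[-K,K]$ with mean zero and density at most $K$. Let $\mathcal D_0$ be the 1-Wasserstein distance from the law of $V$ to $\mathcal M$. Define
$$\mathcal D_1=\mathcal D_0+\sup_t\{|\mathbb E\rho_t|+[\rho_t]_V\},\qquad \mathcal D_2=\sup_t\,[A(\tau)\rho_t-A(t)\rho_\tau]_V,\qquad \mathcal D=\mathcal D_1^2+\mathcal D_2 .$$
The sample versions $\widehat{\mathcal D}_1,\widehat{\mathcal D}_2,\widehat{\mathcal D}$ use $\mathbb P_n$, $\widehat A$ and $\widehat\rho_t$. They involve no high dimensional computation. The quantity $\mathcal D_1$ measures calibration and is related to the cumulative residual statistics of Lin, Wei and Ying (1993).

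For a sufficiently large constant $C_1$, our loss bound and confidence ball are
$$\widehat L=C_1(\widehat{\mathcal D}+n^{-1/2}),\qquad \mathcal B=\{\beta:\|\beta-\widehat\beta\|_2^2\le K\widehat L\}.\tag{3.3}$$
If $\widehat L\ge1$, we put $\mathcal B=\mathbb R^d$. The sparsity test rejects the hypothesis that the law is $s$-sparse if $\widehat L>C_2\varepsilon_n^2$ or if $\mathcal B$ contains no $s$-sparse vector.

### 3.3 Decorrelated Confidence Intervals

Let $\alpha^*=\beta_1^*$, and let $w^\circ=\Sigma_{-1,-1}^{-1}\Sigma_{-1,1}$ be the coefficient of the linear regression of $X_1$ on the other covariates. Suppose the training sample provides $\widehat w$ such that $\|\widehat w-w^\circ\|_2\le\nu$ with probability at least $1-\eta/4$, where $\nu\le K$ is known. Since $\|w^\circ\|_2\le K$, the choice $\widehat w=0$, $\nu=K$ is always allowed. If $X_1$ is a randomized treatment, we may take $\widehat w=0$, $\nu=0$.

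Put $\widetilde X=X_1-\widehat w^TX_{-1}$. By (3.2), $\rho_\tau/A(\tau)$ acts as a response for $U$, which suggests
$$\widetilde\alpha=\widehat\beta_1+\frac{\mathrm{Cov}_n(\widetilde X,\widehat\rho_\tau)}{\widehat A(\tau)\mathrm{Var}_n(\widetilde X)},\qquad \mathcal I=\big[\widetilde\alpha\pm C_3(\widehat L+\nu\widehat L^{1/2})\big].\tag{3.4}$$
If $\widehat L\ge1$, we put $\mathcal I=\mathbb R$. Unlike the method of Fang et al. (2014), this decorrelation involves the design covariance rather than the Fisher information.

## 4 Asymptotic Properties

We use two further assumptions. Let $\Gamma=\sup_t|\widehat G(t\mid X)-G(t\mid X)|$ and $r=\|\Gamma\|_{L_2}$.

**Assumption 4.1.** For all $\delta$, $[e^gU_\delta^2]_g\ge K^{-1}\mathbb EU_\delta^2$.

**Assumption 4.2.** With probability at least $1-\eta/4$, $r^2\le Kn^{-1/2}$.

Assumption 4.2 holds for the Kaplan–Meier estimator under independent censoring. It allows covariate dependent censoring whose law can be estimated at the rate $n^{-1/4}$. Assumption 4.1 says that in no direction is $\mathbb E(U_\delta^2\mid g)$ close to a multiple of $e^{-g}$. The next lemma gives two sufficient conditions.

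**Lemma 4.3.** Under Assumptions 2.1 and 2.2, Assumption 4.1 holds, after enlarging $K$, in each of the following cases.

(i) $X-\mu$ and $\mu-X$ have the same law.

(ii) $\mathbb EU_\delta^4\le\kappa(\mathbb EU_\delta^2)^2$ for all $\delta$, and $\mathbb Ee^{-2g}\ge(1+K^{-1})\kappa(\mathbb Ee^{-g})^2$.

Case (ii) allows arbitrary dependence and skewness. For $\kappa=3$ and a nearly normal risk score, it asks that the standard deviation of $g$ exceed about $1.05$.

Our first theorem says that under proportional hazards a calibrated score is a correct score. Define the increasing function
$$\omega(x)=\frac{\log\log(e^e+1/x)}{\log(e^e+1/x)},\qquad\omega(0)=0 .$$

**Theorem 4.4.** Under Assumption 2.1, $\mathcal D_1^2\lesssim\ell\lesssim\omega(\mathcal D_1+r)$. Here $g$ may be any centered function of $X$, and $V$ any function of $X$ with $|V|\le K+1$.

Our main result replaces the logarithmic modulus by a linear one.

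**Theorem 4.5.** Under Assumptions 2.1, 2.2 and 4.1, for every $d$, every $\beta^*$ and every value of $(\widehat\beta,\bar X,\widehat G)$,
$$\mathcal D+r^2\asymp\min(L,1)+r^2 .$$

Since $\mathcal D_1$ and $\mathcal D_2$ can be estimated at the rate $n^{-1/2}$ in any dimension, coverage follows.

**Theorem 4.6.** Suppose Assumptions 2.1, 2.2, 4.1 and 4.2 hold, and $C_1,C_3$ are large enough. For every $d$, $\beta^*$ and estimator $\widehat\beta$, with probability at least $1-\eta$,
$$\min(L,1)\le\widehat L\lesssim L+n^{-1/2},\qquad\beta^*\in\mathcal B,\qquad\alpha^*\in\mathcal I .$$

Together with Lemma 2.3 and the triangle inequality, this gives the following.

**Corollary 4.7.** In Theorem 4.6, let $\widehat\beta$ be the estimator (2.1), let $C_2$ be large enough and let $s\log d\le cn$. At an $s$-sparse law, with probability at least $1-2\eta$, the radius of $\mathcal B$ is $O(\varepsilon_n)$, the length of $\mathcal I$ is $O(\varepsilon_n^2+\nu\varepsilon_n)$, and the sparsity test accepts. If $\beta^*$ is farther than $2(KC_2)^{1/2}\varepsilon_n$ from every $s$-sparse vector, the test rejects with probability at least $1-\eta$.

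In particular, $\mathcal I$ has length $O(n^{-1/2})$ when $s\log d\lesssim\sqrt n$ and $\nu\lesssim n^{-1/4}$, and it remains valid when the first condition fails.

For the lower bounds, let $\mathcal P_\nu$ consist of the laws that satisfy Assumptions 2.1, 2.2 and 4.1 with $R=\tau$ and $\|w^\circ\|_2\le\nu$. Our procedures apply to this class with $\widehat G=1$ and $\widehat w=0$. In all lower bounds, $K$ exceeds an absolute constant.

**Theorem 4.8.** Let $d\ge n^3$, $s\ge2$, $s\log d\le n/\log n$ and $0\le\nu\le K$. Any confidence set for $\alpha^*$ with coverage $1-\eta$ on $\mathcal P_\nu$ has diameter at least $c(\varepsilon_n^2+\nu\varepsilon_n)$, with probability at least $1/2$, at some $s$-sparse law in $\mathcal P_\nu$. Consequently, a confidence set for $\beta^*$ on $\mathcal P_K$ has diameter at least $c\varepsilon_n$ in the same sense. The bound $c\varepsilon_n^2$ holds even if coverage is required only at the $s$-sparse laws in $\mathcal P_0$.

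The last theorem of this section shows what is lost without Assumption 4.1 or 4.2.

**Theorem 4.9.** (i) Suppose Assumptions 2.1, 2.2 and 4.2 hold, and replace $\widehat L$ in (3.3) by $\widehat L'=C\omega(\widehat{\mathcal D}_1+n^{-1/4})$. The ball then has coverage $1-\eta$. For the estimator (2.1) and an $s$-sparse law with $s\log d\le n^{0.99}$, its squared radius is $O(\log\log n/\log n)$ with probability at least $1-2\eta$.

(ii) Let $d\ge n^9$. Suppose a confidence set for $\beta^*$ has coverage $1-\eta$ whenever Assumptions 2.1 and 2.2 hold and $R=\tau$. Then at some 1-sparse law its squared diameter is at least $c\log\log n/\log n$ with probability at least $1/2$.

(iii) Let $d\ge n^3$. Suppose a confidence set for $\beta^*$ has coverage $1-\eta$ whenever Assumptions 2.1, 2.2 and 4.1 hold, with no further restriction on censoring. Then at some 1-sparse law with independent censoring its diameter is at least $c$ with probability at least $1/2$.

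**Remark 4.10.** The validation step sees $X$ only through $V$, $\widehat G$ and $\widetilde X$. Theorem 4.6 therefore remains true when the coordinates that these do not use are never measured.

**Remark 4.11.** The radius $\varepsilon_n$ is the one that Nickl and van de Geer (2013) obtain in linear regression with *known* noise level, so the unknown baseline hazard costs nothing in rate. In another respect the Cox model is harder. A known $\Sigma$ gives root-$n$ inference on a linear regression coefficient for every $s$ (Bradic et al., 2022). By Theorem 4.8, a Cox coefficient requires $s\log d\lesssim\sqrt n$ even if its covariate is known to be uncorrelated with all the others.

## 5 Inference on the Baseline Hazard Function

Fang et al. (2014, Section 5) correct Breslow's estimator along a high dimensional direction, which they assume to be sparse at every time. Expansion (3.2) suggests a correction that needs no such direction:
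$$\widetilde\Lambda_0(t)=\exp(\mathbb P_nV)\{\widehat A(t)+\mathbb P_n\widehat\rho_t\}.$$
For individual survival curves we use $\widehat S(t\mid X)=\exp\{-\widehat A(t)e^V\}$.

**Theorem 5.1.** Under the assumptions of Theorem 4.6, with probability at least $1-\eta$,
$$\sup_t|\widetilde\Lambda_0(t)-\Lambda_0(t)|\le C\widehat L,\qquad \mathbb E\sup_t|\widehat S(t\mid X)-S(t\mid X)|^2\le C\widehat L .$$
Under Assumptions 2.1 and 4.2 alone, the same holds with $\widehat L'$ in place of $\widehat L$, for arbitrary $g$ and $V$ as in Theorem 4.4.

Thus $\widetilde\Lambda_0\pm C\widehat L$ is a simultaneous band, of width $O(\varepsilon_n^2)$ in the setting of Corollary 4.7. By Markov's inequality, $\widehat S\pm(C\widehat L/\gamma)^{1/2}$ contains the whole survival curve of all but a fraction $\gamma$ of the population. The version with $\widehat L'$ applies to any learning algorithm and any design. For a binary response, by contrast, distribution-free intervals for the conditional probability cannot shrink (Barber, 2020).

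The next result shows that $\varepsilon_n^2$ is the minimax rate for the baseline hazard even when $s$ is known. Validity for all $\beta^*$ therefore costs only a constant factor.

**Theorem 5.2.** Let $d$ and $s$ be as in Theorem 4.8, and consider the $s$-sparse laws in $\mathcal P_0$. Any estimator of $\Lambda_0$ has uniform error at least $c\varepsilon_n^2$ with probability at least $1/4$ at one of these laws. Any band with coverage $1-\eta$ at all of them has maximal width at least $c\varepsilon_n^2$ with probability at least $1/2$ at one of them.

## 6 Discussion

Under proportional hazards, the timing of events reveals how much risk a fitted model has left unexplained. This turns sparsity from a condition for validity into a condition for precision, and we have determined the resulting optimal rates.

The results have limitations. Our sets use constants that depend on $K$. We have not optimized them, they are large, and we make no claim about numerical performance. The method of Fang et al. (2014) gives exact normal limits and allows time dependent covariates and unmodeled censoring, so it is not contained in ours. Our guarantees also rely on proportional hazards holding exactly given all covariates. Sharp constants, and optimal rates for $d$ between $n$ and $n^3$, remain open.

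## A Proofs in Section 4

Write $U=g-V$, $\bar U=|U|+\sqrt\ell$, $\zeta_t=\Lambda_0(t)-A(t)$ and $H_t=\Lambda_0(t)e^g-A(t)e^V$.

**Lemma A.1.** Under Assumption 2.1, $A$ is continuous, $A(\tau)\asymp1$, $\sup_t|\zeta_t|\lesssim\sqrt\ell$ and $\mathcal D_1\lesssim\sqrt\ell$. Uniformly in $t$,
$$\mathbb E(\rho_t\mid X)=e^{-V}(1-e^{-H_t})+O(\Gamma\bar U),\tag{A.1}$$
$$\mathbb E(\rho_t\mid X)=\zeta_t+A(t)(U+U^2/2)-\tfrac12A(t)^2e^VU^2+O\{(|\zeta_t|+\Gamma)\bar U+|U|^3\},\tag{A.2}$$
$$\mathbb E\rho_t=\zeta_t-A(t)\mathbb EV+O(\ell+r\sqrt\ell).\tag{A.3}$$

*Proof.* We have $\mathbb E\{Y(t)\mid X\}=G(t\mid X)\exp\{-\Lambda_0(t)e^g\}\gtrsim1$ and $\mathbb E\{dN(t)\mid X\}=\mathbb E\{Y(t)\mid X\}e^gd\Lambda_0(t)$. Hence $dA=q\,d\Lambda_0$, where $q(t)=\mathbb E\{Y(t)e^g\}/\mathbb E\{Y(t)e^V\}$ satisfies $q\asymp1$ and $|q-1|\lesssim\mathbb E|U|\le\sqrt\ell$. This proves the claims on $A$ and $\zeta_t$.

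Substitution in (3.1) gives
$$\mathbb E(\rho_t\mid X)=e^{-V}\int_0^t(G/\widehat G)e^{-H_u}\,dH_u .$$
Since $|dH_u|=|e^g-qe^V|\,d\Lambda_0\lesssim\bar U\,d\Lambda_0$, we obtain (A.1). In particular $|\mathbb E(\rho_t\mid X)|\lesssim\bar U$. The law of $g$ lies in $\mathcal M$, so $\mathcal D_0\le\mathbb E|U|$, and hence $\mathcal D_1\lesssim\sqrt\ell$.

For (A.2), insert $e^{-V}H_t=A(t)(e^U-1)+\zeta_te^U$ into $1-e^{-H}=H-H^2/2+O(|H|^3)$. Taking expectations and using $\mathbb EU=-\mathbb EV$ gives (A.3). □

*Proof of Theorem 4.4.* Lemma A.1 gives the first inequality. For the second, it suffices to show that $\ell\lesssim\omega(\epsilon)$ for all sufficiently small $\epsilon>0$ with $\epsilon\ge\mathcal D_1+r$. Put $Z=e^g$, $M=e^K$ and $I=[0,1/K]$. For $u\in I$, choose $t$ with $\Lambda_0(t)=u$ and put $\psi(u)=A(t)$.

Let $f$ be bounded and Lipschitz, and let $\|f\|$ be the sum of its supremum norm and its Lipschitz constant. Multiply (A.1) by $f(V)e^V\exp\{-A(t)e^V\}$ and take expectations. The definition of $\mathcal D_1$ gives
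$$\big|\mathbb Ef(V)\big[e^{-uZ}-\exp\{-\psi(u)e^V\}\big]\big|\lesssim\epsilon\|f\|,\qquad u\in I.\tag{A.4}$$
On an enlarged probability space, take $V'$ with law in $\mathcal M$ and $\mathbb E|V-V'|\le2\epsilon$. Then (A.4) also holds with $V'$ in place of $V$.

*Step 1: localization.* Let $h=\epsilon^{1/4}$. For $j\in\mathbb Z$, put
$$v_j=jh,\qquad b_j=e^{v_j},\qquad f_j(v)=(1-|v-v_j|/h)_+,\qquad p_j=\mathbb Ef_j(V').$$
The functions $f_j$ sum to one, and $p_j\le Kh$. Let $J=\{j:p_j\ge h^2\}$. Only $O(1/h)$ of the $p_j$ are nonzero, so $\sum_{j\notin J}p_j\lesssim h$.

For $j\in J$, define $F_j(z)=\mathbb E\{f_j(V')e^{-zZ}\}/p_j$. This function is entire, with $F_j(0)=1$ and $|F_j(z)|\le e^{M|z|}$. By (A.4), $F_j=e^{-b_j\psi}+O(h)$ on $I$. Hence, for $j,k\in J$, the function $b_k\log F_j-b_j\log F_k$ is $O(h)$ on $I$. Its second derivative is bounded on $I$, so its first derivative is $O(\sqrt h)$. Therefore
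$$\Phi_{jk}:=b_kF_j'F_k-b_jF_jF_k'=O(\sqrt h)\quad\text{on }I.\tag{A.5}$$

*Step 2: extrapolation.* Let $m$ be the largest integer with $m^m\le h^{-1/2}$. Then $m\asymp1/\omega(\epsilon)$. The $i$th Taylor coefficient of $\Phi_{jk}$ is $O\{(2M)^i/i!\}$. Its Taylor polynomial $P$ of degree $m-1$ thus satisfies
$$|\Phi_{jk}(z)-P(z)|\le(C|z|/m)^m\quad\text{for }|z|\le m/(4M).$$
By (A.5) and the choice of $m$, $|P|\le(C/m)^m$ on $I$. The Bernstein–Walsh inequality gives $|P(z)|\le(7K\varrho)^m\sup_I|P|$ for $|z|\le\varrho$, whenever $\varrho\ge1$. Taking $\varrho=\theta m$ with a small constant $\theta$, we obtain $|\Phi_{jk}(z)|\le e^{-m}$ for $|z|\le\varrho$.

*Step 3: counting zeros.* We use the following minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). If $F$ is entire and $F(0)=1$, then
$$\log|F(z)|\ge-7\log\max_{|z'|=2e\varrho}|F(z')|$$
for all $|z|\le\varrho$ outside a family of discs whose radii sum to at most $\varrho/8$.

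Apply this to $F_jF_k$. For small $\theta$, there is a circle centered at zero, with radius in $(\varrho/2,\varrho)$, on which $|F_jF_k|\ge e^{-28eM\varrho}\ge e^{-m/4}$. Let $n_j$ and $n_k$ be the numbers of zeros of $F_j$ and $F_k$ inside it. By Jensen's formula, both are at most $eM\varrho\le m$. By the argument principle,
$$|b_kn_j-b_jn_k|=\Big|\frac1{2\pi i}\oint\frac{\Phi_{jk}}{F_jF_k}\,dz\Big|\le\varrho e^{-3m/4}\le e^{-m/2}.$$

Suppose that some $F_j$ has a zero in $|z|\le\varrho/2$. Then $n_j\ge1$ for every choice of $k\in J$. So $e^{v_k-v_j}$ is within $O(e^{-m/2})$ of a fraction whose numerator and denominator are at most $m$. All $v_k$ with $k\in J$ therefore lie in $O(m^2)$ intervals of length $O(e^{-m/2})$. This gives $\sum_{k\in J}p_k\lesssim m^2(e^{-m/2}+h)$, which contradicts $\sum_{k\in J}p_k\ge1-O(h)$ for small $\epsilon$. Hence no $F_j$ vanishes in $|z|\le\varrho/2$.

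*Step 4: conclusion.* On this disc, $\log F_j$ is analytic, vanishes at zero and has real part at most $M\varrho/2$. The Borel–Carathéodory inequality gives $(\log F_j)''(0)\lesssim1/m$. This derivative is the variance of $Z$ under the weight $f_j(V')/p_j$.

By (A.5) at zero, the corresponding means satisfy $-F_j'(0)=\gamma b_j+O(\sqrt h)$ for a common $\gamma\asymp1$. Summing over $j$ gives $\mathbb E(Z-\gamma e^{V'})^2\lesssim1/m$, and hence $\mathbb E(g-V'-\log\gamma)^2\lesssim1/m$. Since $g-V'$ has mean zero, $\mathbb E(g-V')^2\lesssim1/m$. Finally, $\mathbb E(V-V')^2\lesssim\epsilon$, so $\ell\lesssim1/m\asymp\omega(\epsilon)$. □

*Proof of Theorem 4.5.* Let $\zeta=\sup_t|\zeta_t|$. By (A.2), the conditional mean of $A(\tau)\rho_t-A(t)\rho_\tau$ is a constant plus
$$\tfrac12A(t)A(\tau)\{A(\tau)-A(t)\}e^VU^2+O\{(\zeta+\Gamma)\bar U+|U|^3\}.$$
Since $A$ is continuous, it takes the value $A(\tau)/2$. Therefore
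$$\mathcal D_2=\tfrac18A(\tau)^3[e^VU^2]_V+O\{(\zeta+r)\sqrt\ell+\mathbb E|U|^3\}.\tag{A.6}$$
With Lemma A.1, this gives $\mathcal D\lesssim\ell+r^2$.

Let $\delta=\beta^*-\widehat\beta$ and $m_0=(\bar X-\mu)^T\widehat\beta$. The error before truncation is $U_0=U_\delta+m_0$, so $L=\mathbb EU_\delta^2+m_0^2$ and $\|U_0\|_{L_4}\lesssim\sqrt L$. The variables $U$ and $U_0$ have the same sign, and $\min(|U_0|,1)\le|U|\le|U_0|$. Lemma C.2 and the boundedness of $U$ give
$$\ell\asymp\min(L,1).\tag{A.7}$$
It remains to prove that $\min(L,1)\lesssim\mathcal D+r^2$.

Suppose first that $L\le1$. Since $|\mathbb EV|\le\mathcal D_0$, (A.3) gives $\zeta\lesssim\mathcal D_1+r+L$. Since $|U-U_0|\le U_0^2$, we also have $|m_0|\le\mathcal D_1+L$. Replacing $V$ by $g$ in both places changes $[e^VU^2]_V$ by $O(\mathbb E|U|^3)=O(L^{3/2})$. Moreover,
$$\mathbb E|U^2-U_\delta^2|\le\mathbb E|U_0|^3+3|m_0|\sqrt L .$$
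Assumption 4.1 now yields $[e^VU^2]_V\ge L/K-C(|m_0|\sqrt L+L^{3/2})$. By (A.6),
$$L\lesssim\mathcal D_2+(\mathcal D_1+r)\sqrt L+L^{3/2}.$$
Hence there is a constant $c_*>0$ such that $L\le c_*$ implies $L\lesssim\mathcal D+r^2$.

If $L>c_*$, then $\ell\gtrsim1$ by (A.7). Theorem 4.4 gives $\mathcal D_1+r\gtrsim1$, which completes the proof. □

*Proof of Theorem 4.6.* We work on the intersection of the events in Lemma C.1 and Assumption 4.2 with $\{\|\widehat w-w^\circ\|_2\le\nu\}$. It has probability at least $1-\eta$. On it, $\widehat{\mathcal D}+n^{-1/2}\asymp\mathcal D+r^2+n^{-1/2}$, so Theorem 4.5 gives the bounds on $\widehat L$. If $\widehat L\ge1$, coverage is trivial. Otherwise $L\le\widehat L<1$, and so $\beta^*\in\mathcal B$.

For the interval, note that $\mathrm{Var}(\widetilde X)\asymp1$ and $\|\widetilde X-\mathbb E\widetilde X\|_{L_4}\lesssim1$. By (A.2), $\mathbb E(\rho_\tau\mid X)$ is a constant plus $A(\tau)U_\delta+O(U_0^2+L+\Gamma\bar U)$. Write $X^T\delta=\delta_1\widetilde X+(\delta_{-1}+\delta_1\widehat w)^TX_{-1}$. Since $\mathrm{Cov}(X_{-1},\widetilde X)=\Sigma_{-1,-1}(w^\circ-\widehat w)$, Hölder's inequality gives
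$$\mathrm{Cov}(\widetilde X,\rho_\tau)=A(\tau)\mathrm{Var}(\widetilde X)\delta_1+O\{L+(r+\nu)\sqrt L\}.$$
By Lemma C.1 and $r\sqrt L\le r^2+L$, we conclude that $|\widetilde\alpha-\alpha^*|\lesssim n^{-1/2}+L+\nu\sqrt L\lesssim\widehat L+\nu\widehat L^{1/2}$. □

*Proof of Lemma 4.3.* Normalize $\mathbb EU_\delta^2=1$. In case (i), symmetry and the Cauchy–Schwarz inequality give, for $b>0$,
$$\mathrm{Cov}(g,e^gU_\delta^2)=\mathbb E\{g\sinh(g)U_\delta^2\}\ge b^2\,\mathbb E(U_\delta^2\mathbf 1\{|g|>b\})\ge b^2(1-K^2\sqrt{2Kb}).$$
Take $b=1/(8K^5)$.

In case (ii), let $a_j=\mathbb Ee^{-jg}$ and $\phi(v)=e^{-v}/a_1-e^{-2v}/a_2$. Then $\mathbb E\phi(g)=0$, and $\phi$ has Lipschitz constant $O(1)$ on $[-K,K]$. By the Cauchy–Schwarz inequality, $\mathbb E\{\phi(g)e^gU_\delta^2\}\ge1/a_1-\sqrt{\kappa/a_2}\gtrsim1$. □

We turn to the lower bounds. In their proofs $\tau=1$, implicit constants are absolute, and $R=\tau$ except in Model 5. We repeatedly use the following reduction. Suppose two mixtures of admissible laws of the sample are within total variation distance $1/4$, and the target is constant on each. Then a confidence set contains both values with probability at least $1-2\eta-1/4\ge1/2$ under some law in the first mixture.

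Let $X_1$ be uniform on $[-1,1]$. Divide the other coordinates into two blocks of size at least $d/3$. Put $h_1(x)=1$ and $h_2(x)=(1+e^{-x})^{1/2}$. In the *reference design*, block $j$ equals $h_j(X_1)B_j$, where $B_1,B_2$ are independent standard normal vectors.

A *latent model* in block $j$ is a law of $(O,\xi)$, where $O=(X_1,W,\Delta)$, whose risk score is $aX_1+\epsilon h_j(X_1)\xi$ up to centering. We take $B_1,B_2$ independent of $(O,\xi)$, and let $P_\circ$ be the joint law of $O$ and the reference blocks. For a unit vector $u$, let $P_u$ be the law obtained by replacing $B_j$ with $B_j+(\xi-u^TB_j)u$. This is a Cox model with $\alpha^*=a$ and coefficient $\epsilon u$ on block $j$.

To *plant* the model on $k$ coordinates is to draw $u$ as the normalized indicator of a uniformly random $k$-subset of the block. Similar constructions appear in Cai and Guo (2017) and Diakonikolas et al. (2017). Define
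$$\chi=\mathbb E\,\chi^2\{\mathrm{Law}(\xi\mid O),N(0,1)\},\qquad\chi_1=\sup_x\chi^2\{\mathrm{Law}(\xi\mid X_1=x),N(0,1)\}.$$

**Lemma A.2.** Suppose that $a$, $\epsilon\xi$, $\Lambda_0(1)$ and $\mathbb E(\xi^4\mid X_1)$ are $O(1)$.

(a) If $k\le d^{1/3}$ and $12n\chi\le k\log d$, the total variation distance between $\mathbb E_uP_u^{2n}$ and $P_\circ^{2n}$ tends to zero as $d\to\infty$.

(b) If $R=\tau$, then $\chi\lesssim\chi_1+\epsilon^2$.

(c) If $\mathbb E\,\mathrm{Var}(\xi\mid X_1)\gtrsim1$, then $P_u$ satisfies Assumption 2.2. If $\chi_1$ and $\|g-X_1\|_{L_2}$ are below a small constant, it satisfies Assumptions 2.2 and 4.1.

*Proof.* (a) The ratio $dP_u/dP_\circ$ is $f(O,u^TB_j)$, where $f(O,\cdot)$ is the density of $\xi$ given $O$ relative to $N(0,1)$. Let $f_0=1,f_1,\dots$ be its orthonormal Hermite coefficients. Then
$$\mathbb E_\circ\frac{dP_u}{dP_\circ}\frac{dP_{u'}}{dP_\circ}=1+\sum_{i\ge1}(u^Tu')^i\,\mathbb Ef_i^2\le1+\chi u^Tu'.$$
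For independent $u,u'$, the variable $ku^Tu'$ is hypergeometric. Its moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4). Hence one plus the chi-squared divergence of the mixture is at most
$$\mathbb Ee^{2n\chi u^Tu'}\le\exp(3k^2d^{-1}e^{2n\chi/k})\le\exp(3d^{-1/6}).$$

(b) The likelihood of the outcome is proportional to $\exp\{\Delta g-\Lambda_0(W)e^g\}$. Conditioning on the outcome therefore multiplies the density of $\xi$ given $X_1$ by a bounded factor of the form $1+O\{\epsilon(1+|\xi|)\}$. The triangle inequality in $L_2\{N(0,1)\}$ gives the claim.

(c) We have $\|U_\delta\|_{L_4}\lesssim\|\delta\|_2$ and $\|U_\delta\|_{L_2}\ge|\delta_1|/\sqrt3-C\|\delta_{-1}\|_2$. Conditioning on $X_1$ also gives $\|U_\delta\|_{L_2}\gtrsim\|\delta_{-1}\|_2$. These bounds imply Assumption 2.2.

For the second claim, $\mathbb E\{X_1e^{X_1}h_j^2(X_1)\}=1/e$ for both blocks. Hence the reference design satisfies
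$$\mathbb E(X_1e^{X_1}U_\delta^2)=\delta_1^2\,\mathbb E(X_1^3\sinh X_1)+\|\delta_{-1}\|_2^2/e\gtrsim\|\delta\|_2^2 .$$
A maximal coupling given $X_1$ puts $\xi$ within $O(\chi_1^{1/8})$ in $L_2$ of a standard normal variable independent of $X_1$. This verifies the variance condition. It also shows that $\mathrm{Cov}(g,e^gU_\delta^2)$ under $P_u$ differs from the last display by $O(\chi_1^{1/8}+\|g-X_1\|_{L_2})\|\delta\|_2^2$. □

*Proof of Theorem 4.8.* Fix a small constant $c_0\le1/4$, and let $\epsilon$ be small. Let $T_1,T_2$ be standard normal variables conditioned on $|T_i|\le c_0/\epsilon$, independent of each other and of $X_1$. Put
$$Z_1=e^{X_1+\epsilon T_1},\qquad Z_2=Z_1+\epsilon Z_1^{1/2}T_2,\qquad\psi(t)=t-\epsilon^2t^2/2 .$$
We use four models.

- *Model 0* is the reference design with $g=X_1$ and $\Lambda_0(t)=t$.
- *Model 1* has cumulative hazard $\psi(t)Z_1$, with $\xi=T_1$ in block 1 and $a=1$.
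- *Model 2* has cumulative hazard $tZ_2$. Here $a$ is the slope of the linear regression of $\log Z_2$ on $X_1$, and $\xi=(\log Z_2-aX_1)/\{\epsilon h_2(X_1)\}$ in block 2.
- *Model 3* has the hazard of Model 1, with $\xi=T_1+\gamma X_1$ in block 1 and $a=1-\epsilon\gamma$. Here $\gamma=c\nu/K$ for a small $c$.

Model 1 has $\chi_1\lesssim\epsilon^2$, and Model 3 has $\chi_1\lesssim\epsilon^2+\gamma^2$. In both, the density of $g$ is at most $1/2$.

In Model 2, $\mathbb E(\log Z_2\mid X_1)=X_1-\epsilon^2e^{-X_1}/2+O(\epsilon^3)$, so
$$a=1+\frac{3\epsilon^2}{2e}+O(\epsilon^3).\tag{A.8}$$
To bound $\chi_1$, write $\xi=(T_1+e^{-X_1/2}y)/h_2(X_1)$, where $y=\epsilon^{-1}e^{X_1/2}\{\log(Z_2/Z_1)-(a-1)X_1\}$. Given $(X_1,T_1)$, we have $T_2=\Psi(y)$ with $\Psi(0)=O(\epsilon)$ and
$$\log\Psi'(y)=\epsilon T_1/2+\epsilon e^{-X_1/2}y+(a-1)X_1 .$$
On the support of $(T_1,y)$, the quantity $\vartheta=\epsilon(1+|T_1|+|y|)$ is $O(c_0)$, and $\Psi(y)=y+O\{\vartheta(1+|y|)\}$. There, the density of $(T_1,y)$ given $X_1$, relative to the standard bivariate normal, is $\exp[O\{\vartheta(1+y^2)\}]$. For small $c_0$, the exponent is at most $(1+y^2)/8$ in absolute value. The squared difference between this ratio and one is thus $O\{\vartheta^2(1+y^2)^2e^{y^2/4}\}$. The normal mass outside the support is $O(e^{-c/\epsilon^2})$. Integrating and projecting onto $\xi$ gives $\chi_1\lesssim\epsilon^2$.

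The same bound shows that the density of $\xi$ given $X_1$ is $O(e^{-3\xi^2/8})$. Integrating over $X_1$ shows that $g$ has a bounded density.

Models 0, 1 and 2 have $w^\circ=0$, and Model 3 has $\|w^\circ\|_2\le\gamma$. All have sub-Gaussian coordinates. By Lemma A.2(c), the first three lie in $\mathcal P_0$ and the last lies in $\mathcal P_\nu$. We now compare them.

First take $\epsilon^2=cs\log d/n$ with $c$ small. Plant Models 1 and 2 on $s-1$ coordinates and Model 3 on $n$ coordinates. By Lemma A.2(a) and (b), each mixture is within $o(1)$ of its own $P_\circ^{2n}$. Models 1 and 3 have the same $P_\circ$. If $T_2$ were not truncated, we would have
$$\mathbb E(e^{-tZ_2}\mid X_1,T_1)=e^{-\psi(t)Z_1}.$$
Truncation changes the left side and its derivative in $t$ by $O\{e^{-c_0^2/(4\epsilon^2)}\}=O(n^{-2})$. So the laws $P_\circ^{2n}$ of Models 1 and 2 are within $O(1/n)$. By (A.8), comparing Models 1 and 2 gives the lower bound $cs\log d/n$, using only $s$-sparse laws. Comparing Models 1 and 3 gives $c\gamma\sqrt{s\log d/n}$.

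Next take $\epsilon^2=cn^{-1/2}$, and plant Model 3 on $n$ coordinates. Since $\mathbb ET_1=0$, its density of $O$ relative to Model 0 is $1+O(\epsilon^2)$. The chi-squared divergence for $2n$ copies of $O$ is at most $e^{Cn\epsilon^4}-1$, which is small. Comparing Models 0 and 3 gives the lower bound $c\gamma n^{-1/4}$.

Finally, multiply $\alpha^*$ and $\Lambda_0$ in Model 0 by $1+cn^{-1/2}$. This changes the density by a factor $1+O(cn^{-1/2})$ and gives the lower bound $cn^{-1/2}$. The largest of the four bounds proves the claims for $\alpha^*$. Projection onto the first coordinate gives the claim for $\beta^*$. □

*Proof of Theorem 4.9.* (i) Theorem 4.4, Lemma C.1 and Assumption 4.2 give $\ell\lesssim\omega(\widehat{\mathcal D}_1+n^{-1/4})$ and $\widehat{\mathcal D}_1\lesssim\sqrt\ell+n^{-1/2}$ with probability at least $1-\eta$. Now use (A.7) and Lemma 2.3.

(ii) We match moments by Gauss quadrature, as in Wu and Yang (2020). Let $m$ be the smallest integer with $m!\ge n^2$, so that $m\asymp\log n/\log\log n$. Let $T$ follow the $m$-point Gauss–Hermite law, independently of $X_1$. It satisfies $|T|\le2\sqrt m$ and shares its first $2m-1$ moments with $N(0,1)$. Hence $|\mathbb Ee^{zT}-e^{z^2/2}|\lesssim1/m!$ for complex $|z|\le1/(2\sqrt m)$. For $Z=e^{X_1}+e^{X_1/2}T/(10\sqrt m)$ and complex $|t|\le2$, it follows that
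$$\mathbb E(e^{-tZ}\mid X_1)=\exp[-e^{X_1}\{t-t^2/(200m)\}]+O(n^{-2}).$$
By Cauchy's estimate, the same error bound holds for the derivatives on $[0,1]$.

*Model 4* has cumulative hazard $tZ$, after an independent uniform variable on $[-n^{-3/2},n^{-3/2}]$ is added to $T$. Take $a=1$, $\epsilon=m^{-1/2}$ and $\xi=\sqrt m(\log Z-X_1)$ in block 1. Its law $P_\circ$ is within $O(n^{-3/2})$ of the 1-sparse law with the reference design, $g=X_1$ and $\Lambda_0(t)=t-t^2/(200m)$.

We have $|Ze^{-X_1}-1|\le1/3$. Given the perturbed $T$, the derivative of $\log Z$ in $X_1$ is at least $3/4$, so $g$ has a bounded density. Given $X_1$, the variable $\xi$ is a bi-Lipschitz function of the perturbed $T$ that vanishes at zero. So $\mathrm{Var}(\xi\mid X_1)\gtrsim1$ and $\mathbb E(\xi^4\mid X_1)\lesssim1$, and Assumptions 2.1 and 2.2 hold.

Also, $|\xi|\le\sqrt m/2$ and its conditional density is $O(n^{3/2})$. Hence $\chi\lesssim n^{3/2}e^{m/8}=o(n^2)$, and Lemma A.2(a) applies with $k=n^3$. Under every $P_u$, the confidence set contains a point at distance $\epsilon$ from $e_1=(1,0,\dots,0)^T$ with probability at least $1-\eta$. At the 1-sparse law, it therefore contains both such a point and $e_1$ with probability at least $1-2\eta-o(1)$.

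(iii) *Model 5* has $g=X_1+\epsilon T_1$ for a small fixed $\epsilon$, with $\Lambda_0(t)=t$ and $\xi=T_1$ in block 1. Let $b=\mathbb Ee^{\epsilon T_1}$, and let the censoring hazard before $\tau$ be $4+be^{X_1}-e^g$. This is bounded above and away from zero, so $\chi\lesssim1$. The sum of the two hazards does not involve $T_1$. Hence $O$ has exactly the law produced by $g=X_1$, $\Lambda_0(t)=bt$ and independent censoring with hazard 4. Assumptions 2.1, 2.2 and 4.1 hold as for Model 1. Plant the model on $n$ coordinates and conclude as in (ii). □

## B Proofs in Section 5

*Proof of Theorem 5.1.* We work on the events of Lemma C.1 and Assumption 4.2. Both $|\zeta_t|$ and $|\mathbb EV|$ are $O(\sqrt\ell)$, so (A.3) gives
$$A(t)+\mathbb E\rho_t=\Lambda_0(t)(1-\mathbb EV)+O(\ell+r^2)=\Lambda_0(t)e^{-\mathbb EV}+O(\ell+r^2).$$
Hence $\sup_t|\widetilde\Lambda_0-\Lambda_0|\lesssim\ell+n^{-1/2}$. Also,
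$$\sup_t|\widehat S(t\mid X)-S(t\mid X)|\le\sup_t|\widehat A(t)e^V-\Lambda_0(t)e^g|\lesssim\bar U+n^{-1/2}.$$
These bounds use only Assumptions 2.1 and 4.2. It remains to note that $\ell+n^{-1/2}\lesssim\widehat L$ by Theorem 4.5 and (A.7), and that $\ell+n^{-1/2}\lesssim\widehat L'$ by Theorem 4.4. □

*Proof of Theorem 5.2.* Plant Models 1 and 2 on $s-1$ coordinates with $\epsilon^2=cs\log d/n$. We showed that the two mixtures are within $o(1)$ in total variation. Their baselines are $t-\epsilon^2t^2/2$ and $t\exp(\mathbb E\log Z_2)$. The difference $f$ satisfies $|2f(1/2)-f(1)|=\epsilon^2/4$, so $\sup_t|f|\ge\epsilon^2/12$.

The last comparison in the proof of Theorem 4.8 gives baselines that differ by $cn^{-1/2}$. In both cases the total variation distance is at most $1/4$. The claim for bands follows from the reduction in Appendix A, and the claim for estimators from Le Cam's two-point inequality. □

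## C Technical Lemmas

**Lemma C.1.** Suppose Assumption 2.1 holds. Given the training sample, with probability at least $1-\eta/2$,
$$\sup_t|\widehat A-A|+\sup_t|\mathbb P_n\widehat\rho_t-\mathbb E\rho_t|+|\mathbb P_nV-\mathbb EV|+\sum_{j=1}^2|\widehat{\mathcal D}_j-\mathcal D_j|\lesssim n^{-1/2}.$$
If Assumption 2.2 holds and $\|\widehat w\|_2\le2K$, we may add $|\mathrm{Var}_n\widetilde X-\mathrm{Var}\widetilde X|$ and $|\mathrm{Cov}_n(\widetilde X,\widehat\rho_\tau)-\mathrm{Cov}(\widetilde X,\rho_\tau)|$ to the left side.

*Proof.* Let $M_1,\dots,M_n$ be independent copies of a nondecreasing process $M$ with values in $[0,1]$. Write $M_i(t)=\int_0^1\mathbf 1\{M_i(t)>x\}dx$. For fixed $x$, the sets $\{i:M_i(t)>x\}$ are nested in $t$. Symmetrization and Doob's inequality for a simple random walk therefore give
$$\mathbb E\sup_t|(\mathbb P_n-\mathbb E)M(t)|\le4n^{-1/2}.\tag{C.1}$$
The same bound holds for nonincreasing processes.

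Let $s_0(u)=\mathbb E\{Y(u)e^V\}\gtrsim1$, with empirical version $\widehat s_0$. Then
$$\widehat A(t)-A(t)=\int_0^t(\widehat s_0^{-1}-s_0^{-1})\,d\mathbb P_nN+(\mathbb P_n-\mathbb E)\int_0^t s_0^{-1}dN .$$
By (C.1) and Markov's inequality, this is $O(n^{-1/2})$ uniformly in $t$, outside an event of small constant probability. The function $Y/\widehat G$ has total variation at most $2K$. Integration by parts in (3.1) thus gives $\sup_t|\widehat\rho_t-\rho_t|\lesssim n^{-1/2}$ for every subject on the same event.

Both $\rho_t$ and $\mathbf 1\{V>v\}\rho_t$ are differences of bounded monotone processes. Apply (C.1) for each $v$ and integrate over $|v|\le K+1$. This gives
$$\mathbb E\int\sup_t|(\mathrm{Cov}_n-\mathrm{Cov})(\mathbf 1\{V>v\},\rho_t)|\,dv\lesssim n^{-1/2}.$$
The error in $\mathcal D_0$ is at most $\int|(\mathbb P_n-\mathbb E)\mathbf 1\{V>v\}|\,dv$, whose mean is $O(n^{-1/2})$. The remaining terms involve sample means of variables with bounded variance. Markov's inequality completes the proof. □

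**Lemma C.2.** If $\|T\|_{L_4}\le\kappa\|T\|_{L_2}$, then $\mathbb P(T^2\ge\mathbb ET^2/2)\ge1/(4\kappa^4)$ and $\mathbb E\min(T^2,1)\ge\min(\mathbb ET^2,1)/(8\kappa^4)$.

*Proof.* The first claim is the Paley–Zygmund inequality, and it implies the second. □

*Proof of Lemma 2.3.* We follow the convexity argument of van de Geer (2008). Given the covariates of a pair, $\sigma_i\ne0$ with probability bounded away from zero, and the odds of $\sigma_i=1$ against $\sigma_i=-1$ are $\exp(D_i^T\beta^*)$. Since $|D_i^T\beta^*|\le2K$, the expected excess loss at $\beta^*+\delta$ is at least $c\,\mathbb E\min\{(D_i^T\delta)^2,1\}$. By Lemma C.2, this is at least $c'\|\delta\|_2^2$ when $\|\delta\|_2\le1$.

Let $b=11s\lambda/c'$. The loss is 1-Lipschitz in $D_i^T\beta$. By symmetrization, the contraction principle and the sub-Gaussian maximal inequality, the supremum over $\|\delta\|_1\le b$ of the absolute centered empirical excess loss has mean $O(b\sqrt{\log d/n})$. If the constant in $\lambda$ is large, this supremum is at most $\lambda b/8$ with probability at least $1-\eta/2$.

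On that event, consider the convex set $\{\|\delta\|_1\le b,\ \|\delta\|_2\le b/(4\sqrt s)\}$. It lies in the unit ball because $s\log d\le cn$. On this set, the objective in (2.1) exceeds its value at $\beta^*$ by at least
$$c'\|\delta\|_2^2+\lambda\|\delta\|_1-2\lambda\sqrt s\|\delta\|_2-\lambda b/8 .$$
This is positive on the boundary of the set, so $\widehat\beta-\beta^*$ lies inside it. Finally, with probability at least $1-\eta/2$,
$$|(\bar X-\mu)^T\beta^*|+b\|\bar X-\mu\|_\infty\lesssim n^{-1/2}+s\lambda^2 .$$
This bounds $|(\bar X-\mu)^T\widehat\beta|$, and hence $L\lesssim s\lambda^2$. □

## D Extensions to Unbounded Risk Scores

Theorem 4.4 relies on boundedness. Indeed, if $e^g$ given $V$ is gamma distributed with shape $e^V$ and unit scale, then $\mathbb E(e^{-ue^g}\mid V)=\exp\{-e^V\log(1+u)\}$. So $V$ satisfies a proportional hazards model although it is wrong (Aalen and Hjort, 2002). Symmetry of the design excludes such examples.

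Suppose that $X$ and $-X$ have the same law. Keep Assumptions 2.1 and 2.2, but replace $|g|\le K$ by $\mathbb Ee^{|g|}\le K$. This covers $X\sim N(0,\Sigma)$ with unknown, well conditioned $\Sigma$ and every $\beta^*$ with $\|\beta^*\|_2\asymp1$.

The assumptions imply $1/(4K^2)\le\|\beta^*\|_2\le2K$. We report trivial confidence sets unless $1/(8K^2)\le\|\widehat\beta\|_2\le3K$. Otherwise, let $V=X^T\widehat\beta$ without truncation, $U=g-V$ and $L=\mathbb EU^2$. Put $K'=12K^4$ and $\mathcal S=\{|V|<K'\}$, so that $\mathbb P(\mathcal S^c)\le1/(16K^4)$. Compute the quantities of Sections 3.1 and 3.2 within the subpopulation $\mathcal S$, omitting $\mathcal D_0$. Let $\widetilde\Lambda_0(t)$ be $\widehat A(t)$ plus the average of $\widehat\rho_t$ over $\mathcal S$.

**Theorem D.1.** In this setting, $\mathcal D+r^2\asymp L+r^2$. Under Assumption 4.2, the ball $\mathcal B$ and the band $\widetilde\Lambda_0\pm C\widehat L$ have coverage $1-\eta$ for every $d$ and $\beta^*$. For the estimator (2.1) and an $s$-sparse law with $s\log d\le cn$, their sizes are $O(\varepsilon_n)$ and $O(\varepsilon_n^2)$ with probability at least $1-2\eta$.

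*Proof.* Here $L\lesssim1$, and $\mathbb E\{Y(\tau)\mid\mathcal S\}$ and $\mathbb E\{N(\tau)\mid\mathcal S\}$ are bounded away from zero. Hence $A(\tau)\asymp1$. On $\mathcal S$,
$$\int_0^\tau e^{-\Lambda_0e^g}|e^g-e^V|\,d\Lambda_0\le|e^g-e^V|\min(K,e^{-g})\lesssim|U|.$$
It follows that $\int_0^\tau|q-1|\,d\Lambda_0\lesssim\sqrt L$ and $\int_0^\tau e^{-H}|dH|\lesssim|U|+\sqrt L$. So $|\zeta_t|\lesssim\sqrt L$, and (A.1) holds with $L$ in place of $\ell$. Expansion (A.2) follows as before when $|U|\le1$. It is trivial when $|U|>1$, because $\rho_t$ is bounded. Consequently (A.3), (A.4) and (A.6) hold conditionally on $\mathcal S$, where $U$ and $V$ have mean zero by symmetry. This gives $\mathcal D\lesssim L+r^2$ and $A(t)+\mathbb E(\rho_t\mid\mathcal S)=\Lambda_0(t)+O(L+r^2)$.

As in Lemma 4.3(i), for $b>0$,
$$\mathbb E(Ve^VU^2\mathbf 1_{\mathcal S})=\mathbb E\{V\sinh(V)U^2\mathbf 1_{\mathcal S}\}\ge b^2L\big[1-K^2\{4Kb+L/b^2+1/(16K^4)\}^{1/2}\big].$$
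For $b=1/(64K^5)$ and small $L$, this is at least $b^2L/2$. By (A.3) and (A.6), $L\lesssim\mathcal D+r^2$ whenever $L\le c_*$, for some constant $c_*>0$.

We next show that $\mathcal D_1+r\gtrsim1$ when $L>c_*$. Otherwise there is a sequence of models and scores with $L>c_*$ and $\mathcal D_1+r\to0$. Along a subsequence, $(g,V)$ converges in law and the monotone functions $\psi$ converge pointwise on $I$. The limit is symmetric, with $\mathbb Ee^{|g|}\le K$ and $\mathbb P(|V|\ge K')\le1/(16K^4)$. By Lemma C.2, each of the events $\{g\ne V\}$ and $\{V\ne0\}$ has probability at least $1/(4K^4)$ in the limit.

Put $Z=e^g$. By (A.4), for almost every value $v$ of $V$ in $(-K',K')$,
$$\mathbb E(e^{-uZ}\mid V=v)=\exp\{-e^v\psi(u)\}$$
for all rational $u\in I$. By analyticity, this identity extends to all $u\ge0$, with a common $\psi$ that is concave, strictly increasing and unbounded. Choose $v\ne0$ such that it holds at $\pm v$, and define
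$$J(b)=\int_0^\infty be^{-b\psi(u)}du=\int_0^\infty e^{-x}(\psi^{-1})'(x/b)\,dx .$$
By symmetry,
$$J(e^{\pm v})=e^{\pm v}\,\mathbb E(Z^{-1}\mid V=\pm v)=e^{\pm v}\,\mathbb E(Z\mid V=\mp v)=\psi'(0)<\infty .$$
Since $(\psi^{-1})'$ is nondecreasing, $J(e^v)=J(e^{-v})$ forces it to be constant. Thus $\psi(u)=\gamma u$, and $1/\gamma=J(e^v)=\gamma$ gives $\gamma=1$. Hence $g=V$ almost surely on $\{|V|<K'\}$. This contradicts $\mathbb P(g\ne V)\ge1/(4K^4)$ and proves the first claim.

Coverage now follows from the proof of Lemma C.1, applied to the validation subjects in $\mathcal S$. They number at least $n/2$ with probability tending to one, and that proof needs only bounded $V$ and $s_0\gtrsim1$. The proof of Lemma 2.3 also carries over. One restricts the lower bound on the excess loss to pairs whose two risk scores are at most $C$ in absolute value. For large $C$, this removes at most half of the probability supplied by Lemma C.2. The size bounds follow. □

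The constants in Theorem D.1 depend only on $K$ and $\eta$, but the compactness argument does not give their values.
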